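# How Far Beyond the Horizon Must Submodularity Hold? Optimal Performance Bounds with Application to a Sensor Coverage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function over a matroid of rank $K$ when the function is known to be monotone submodular only on sets that exceed an independent set by at most $d$ elements. On uniform matroids we find the exact worst-case ratio of the greedy algorithm for all $K$ and $d$. On arbitrary matroids we prove that, for curvature $c$ and $\delta=d/K\in[0,1]$, the best ratio attainable with polynomially many evaluations is
$$1-\tfrac{c}{2}(1+\delta^2)e^{-\delta},$$
up to a term that vanishes as $K$ grows. The algorithm attaining it evaluates only independent sets and needs to know neither $d$ nor $c$. We then apply the bounds to sensor coverage with interference.

## I. Introduction

Many problems in sensing and control ask for $K$ actions that maximize an objective with diminishing returns. The usual benchmark for such problems is the ratio $1-e^{-1}$ [3], [5]. Its proof examines the union of a partial solution and an optimal one, so it relies on the behavior of the objective on sets almost twice as large as the horizon $K$. That behavior may be unknown or unfavorable. For example, mutual information eventually decreases as sensors are added, and its greedy analysis requires approximate monotonicity up to size $2K$ [8].

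Van Over, Li, Chong and Pezeshki [1] define submodularity on the matroid itself, and they object to bounds that need computations past the horizon. They then compare their bound with $1-e^{-1}$, which needs *assumptions* past the horizon. This raises a quantitative question. If the objective remains monotone submodular for $d$ steps beyond the horizon, what can be guaranteed?

We answer this question with three results:

- On uniform matroids, the worst-case ratio of the greedy algorithm is exactly
$$\gamma(K,d)=1-\frac12\Big(1-\frac1K\Big)^{d}\Big(1+\frac{d(d-1)}{K(K-1)}\Big).$$
- On every matroid, a new randomized algorithm attains $1-cL(d/K)-o(1)$ as $K\to\infty$, where $c$ is the curvature on the sets within $d$ steps of the matroid and
$$L(\delta)=\tfrac12(1+\delta^2)e^{-\delta}.$$
- Exceeding the latter ratio by a constant takes exponentially many evaluations, already on uniform and partition matroids.

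Section II sets up the problem, and Section III reviews earlier bounds and the ideas we borrow. Section IV proves the three results. Section V applies them to sensor coverage, and Section VI lists open questions.

## II. Mathematical Preliminaries

### A. Problem Setup

Let $(N,X)$ be a matroid of rank $K\ge2$ on $n$ elements, in which every singleton is independent. We write $A+a$ for $A\cup\{a\}$ and $A-a$ for $A\setminus\{a\}$. The **discrete derivative** of a set function $\varphi$ is $\rho^\varphi_a(A)=\varphi(A+a)-\varphi(A)$, which is zero when $a\in A$. We omit the superscript for the objective $f$.

**Definition 1.** Let $Y$ be a family of sets closed under taking subsets. A function $\varphi$ is **monotone submodular on $Y$** if $\rho^\varphi_a(A)\ge\rho^\varphi_a(B)\ge0$ whenever $A\subseteq B$ and $B+a\in Y$.

We seek to maximize $f$ over $X$, and $O_K$ denotes an optimal basis. Algorithms access $f$ by evaluations and $X$ by independence tests.

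*Greedy algorithm.* Set $G_0=\emptyset$ and $G_i=G_{i-1}+g_i$ for $i=1,\dots,K$, where $g_i$ maximizes $\rho_a(G_{i-1})$ over all $a\notin G_{i-1}$ with $G_{i-1}+a\in X$. Ties are broken arbitrarily.

### B. Submodularity Beyond the Horizon

**Definition 2.** For an integer $0\le d\le K$, called the **margin**, let
$$X_d=\{I\cup J: I\in X,\ J\subseteq N,\ |J|\le d\}.$$
For $c\in[0,1]$, the class $\mathcal F(d,c)$ consists of the monotone submodular functions $f$ on $X_d$ with $f(\emptyset)=0$ and
$$\rho_a(A)\ge(1-c)f(\{a\})\quad\text{whenever } a\notin A,\ A+a\in X_d .$$

*Remark 1.* The class $\mathcal F(d,1)$ has no curvature restriction. The class $\mathcal F(0,1)$ consists of the set submodular functions on set matroids considered in [1]. Their string extensions do not depend on order, so we work with sets throughout. For a uniform matroid, $X_d$ is the family of sets of size at most $K+d$.

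### C. Standard Tools

**Lemma 1.** *Let $\varphi\ge 0$ be monotone submodular on the subsets of $A\cup T$.*

*(a) $\sum_{o\in T}\rho^\varphi_o(A\cup(T-o))\le\varphi(A\cup T)-\varphi(A)\le\sum_{o\in T}\rho^\varphi_o(A)$.*

*(b) If a random set $T'\subseteq T$ contains each element with probability $p$, then $\mathbb E\,\varphi(A\cup T')\ge p\,\varphi(A\cup T)$.*

*Proof.* Order $T$ and write $\varphi(A\cup T)-\varphi(A)=\sum_i\rho^\varphi_{o_i}(A\cup\{o_1,\dots,o_{i-1}\})$. Termwise comparison gives (a). The difference $\varphi(A\cup T')-\varphi(A)$ is at least the sum of the terms with $o_i\in T'$, which gives (b). ∎

We also use the following published facts.

- **Basis exchange** [21]. For bases $B,B'$ there is a bijection $\pi:B\to B'$, equal to the identity on $B\cap B'$, such that $B-s+\pi(s)$ is a basis for every $s\in B$.
- **Binomial comparison** [22]. Let $Z$ be a sum of $m$ independent, possibly constant, Bernoulli variables, with $\mathbb EZ=\mu$. Then $\mathbb E\psi(Z)\ge\mathbb E\psi(\mathrm{Bin}(m,\mu/m))$ for every concave $\psi$.
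- **Hoeffding's inequality** [23]. For the same $Z$ and $\sigma>0$, $\Pr[Z\ge\mu+\sigma]\le e^{-2\sigma^2/m}$. In its standard maximal form, if each of at most $n$ means is estimated from $k$ independent samples in $[0,1]$, the expected largest error is at most $\sqrt{\ln(2n)/(2k)}$.

All constants in $\mathcal O(\cdot)$ are absolute.

## III. Previous Work

The closest results fall into three categories.

**Category 1. Functions on the Power Set.** The greedy algorithm attains $1-(1-1/K)^K$ on uniform matroids [3], and polynomially many evaluations cannot improve on $1-e^{-1}$ by a constant [4]. The ratio $1-e^{-1}$ is attainable on every matroid [5]. Conforti and Cornuéjols introduced curvature [6], and Sviridenko, Vondrák and Ward found the optimal dependence on it.

**Theorem 1** ([7])**.** *For monotone submodular functions on $2^N$ with total curvature at most $c$, and any fixed $\varepsilon>0$, the ratio $1-c/e-\varepsilon$ is attainable in polynomial time on every matroid. The ratio $1-c/e+\varepsilon$ is not attainable with polynomially many evaluations.*

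**Category 2. Functions on the Independent Sets.** The bounds of [1], [2] use only feasible values and vary with the instance. Liu, Chong and Pezeshki [9] studied when a function on $X$ extends to $2^N$, which it need not do. Their partial curvature is our $c$ at $d=0$, and their bounds apply when a suitable extension exists. Monotone $k$-submodular functions are the members of $\mathcal F(0,1)$ for partition matroids with unit capacities. For these, an exchange argument gives the greedy algorithm the ratio $1/2$, also under a further matroid constraint [10], [11]. This ratio is asymptotically optimal [12], and bounded curvature is treated in [13].

**Category 3. Restricted Queries and Weakened Monotonicity.** Ganz Rozenman, Kulik, Schwartz and Singh [14] reach $1-e^{-1}$ by a random walk on bases, which Wan and Zhang [15] run with feasible queries. These analyses assume a monotone submodular function on $2^N$. Other work weakens monotonicity by a numerical factor or a generalized curvature [16], [17], rather than by the size of the sets.

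Categories 1 and 2 concern the two ends of our scale. To our knowledge, the range between them has not been studied, even for uniform matroids.

We borrow several ideas. Our hard functions follow the pattern of [4]. Separating a linear part of $f$ is from [7], and reweighting the two parts over time is from [19]. Our exchange step is a discrete form of the walk in [14], and our commit step resembles residual random greedy [18]. The new algorithmic idea is to interleave these two steps so that the analysis stays within $d$ elements of a basis.

## IV. Main Results

### A. The Greedy Algorithm on Uniform Matroids

**Definition 3.** Let $q=1-1/K$. For all integers $i\ge0$, define
$$m_i=\min\{K,\,K+d-i\},\qquad \Delta_i=\frac{q^{\min\{i,d-1\}}}{K},\qquad r_i=m_{i+1}\Delta_i .$$

Explicitly, $r_i=q^i$ for $i\le d$, and $r_i=q^d(K+d-1-i)/(K-1)$ for $i\ge d$. Hence
$$r_0=1,\qquad r_i-r_{i+1}=\Delta_i\le\frac1{K-1},\qquad \Delta_{i+1}\ge q\Delta_i, \tag{1}$$
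and
$$\sum_{i=0}^{K-1}r_i=K(1-q^d)+q^d\,\frac{K(K-1)-d(d-1)}{2(K-1)}=K\gamma(K,d). \tag{2}$$

**Definition 4.** Let $P\subseteq N$ have $K$ elements, and let $0\le t\le K$ be an integer. For $S\subseteq N$, put $y=\max\{|S\cap P|-t,0\}$ and $x=|S|-y$, and define
$$f_{P,t}(S)=\sum_{i=0}^{x-1}r_i+y\,r_x .$$

**Lemma 2.** *The function $f_{P,t}$ is monotone submodular on the sets of size at most $K+d$, and every singleton has value $1$.*

*Proof.* Adding an element to $S$ raises exactly one of $x,y$ by one. A new element of $P$ has derivative $r_x$, since it either raises $y$, or raises $x$ while $y=0$. A new element outside $P$ has derivative
$$r_x-y\Delta_x=(m_{x+1}-y)\Delta_x .$$
The first expression decreases in $x$. The second decreases in $y$, and raising $x$ by one changes it by
$$-\Delta_x+y(\Delta_x-\Delta_{x+1})\le-\Delta_x+y\Delta_x/K\le0,$$
by (1) and $y\le K$. This proves diminishing returns. If $x+y\le K+d-1$, then $0\le y\le m_{x+1}$, so both derivatives are nonnegative. At $S=\emptyset$ both equal $r_0=1$. ∎

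**Theorem 2.** *On a uniform matroid of rank $K$, every $f\in\mathcal F(d,1)$ satisfies $f(G_K)\ge\gamma(K,d)f(O_K)$. If $n\ge2K$, equality holds for some nonzero $f$ and some greedy solution.*

*Proof.* We may scale so that $f(O_K)=K$. Let $F_i=f(G_i)$, and for $i<K$ let
$$H_i=\max\{f(G_i\cup T):T\subseteq N,\ |T|=m_i\}.$$
These sets have at most $K+d$ elements, and $F_0=0$, $H_0=K$. Let $T$ attain $H_i$. The upper bound in Lemma 1(a) and the greedy choice give
$$F_{i+1}\ge F_i+(H_i-F_i)/m_i . \tag{3}$$

Now let $i\le K-2$. If $i<d$, the same $T$ is admissible at stage $i+1$. If $i\ge d$, the lower bound in Lemma 1(a) gives an $o\in T$ whose removal from $T$ costs at most $(H_i-F_i)/m_i$, and $T-o$ is admissible at stage $i+1$. Adding $g_{i+1}$ afterwards cannot lower the value. Thus
$$H_{i+1}\ge\begin{cases}H_i,& i<d,\\ H_i-(H_i-F_i)/m_i,& i\ge d.\end{cases} \tag{4}$$

The right sides of (3) and (4) are nondecreasing in $F_i$ and $H_i$. So $F_K$ is at least the value obtained when they all hold with equality. In that case the increments $u_i=(H_i-F_i)/m_i$ satisfy $u_0=1$ and, in both cases of (4),
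$$m_{i+1}u_{i+1}=(m_{i+1}-1)u_i .$$
By (1), the numbers $r_i$ satisfy the same recursion. Hence $F_K\ge K\gamma(K,d)$ by (2).

For equality, take $f_{P,0}$. At a set disjoint from $P$, all new elements have the same derivative. So any $K$ elements outside $P$ form a greedy solution, of value $K\gamma(K,d)$, whereas $f_{P,0}(P)=K$. ∎

*Remark 2.* We have $\gamma(K,0)=1/2$, $\gamma(K,K-1)=1-q^K$, and
$$\gamma(K,d+1)-\gamma(K,d)=\frac{q^d(K-d)(K-d-1)}{2K^2(K-1)} .$$
The classical constant $1-q^K$ therefore needs every one of the $K-1$ extra steps used in its proof. Also,
$$0\le\gamma(K,d)-\big(1-L(d/K)\big)=\mathcal O(1/K).$$
Since $L'(\delta)=-\frac12(1-\delta)^2e^{-\delta}$, the shortfall from $1-e^{-1}$ is at most $(1-d/K)^3/6$.

### B. A Limit for All Algorithms

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $K\ge2/\varepsilon$. Let $N$ consist of $K$ disjoint blocks of size $\lceil4/\varepsilon\rceil$, and let $X$ be any matroid in which every transversal of the blocks is a basis. For every randomized algorithm making at most $M$ evaluations on $X_d$, there is an $f\in\mathcal F(d,c)$ on which its expected ratio is at most*
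$$1-c\big(1-\gamma(K,d)\big)+2\varepsilon+(M+1)e^{-\varepsilon^2K/2}.$$

*Proof.* Let $P$ be a uniformly random transversal, let $t=\lceil\varepsilon K\rceil$, and set
$$f(S)=c\,f_{P,t}(S)+(1-c)|S|,\qquad \bar f(S)=c\sum_{i<|S|}r_i+(1-c)|S| .$$
By Lemma 2, $f\in\mathcal F(d,c)$. By (1), $f_{P,t}(P)\ge Kr_t\ge K(1-t/(K-1))\ge(1-2\varepsilon)K$. Hence $(1-2\varepsilon)K\le f(O_K)\le K$, and every $S\in X$ satisfies
$$f(S)/f(O_K)\le f(S)/K+2\varepsilon .$$

We have $f(S)=\bar f(S)$ unless $|S\cap P|>t$. For a fixed $S\in X_d$, the number $|S\cap P|$ is a sum of $K$ independent Bernoulli variables. Its mean is at most $\varepsilon K/2$, because $|S|\le2K$. So it exceeds $t$ with probability at most $e^{-\varepsilon^2K/2}$.

Fix the random bits of the algorithm and run it on $\bar f$, which does not depend on $P$. Except with probability $(M+1)e^{-\varepsilon^2K/2}$, the two functions agree on all its queries and on its output. The run on $f$ is then identical, and by (2) its output has value at most $K(c\gamma(K,d)+1-c)$. Averaging over the random bits and fixing the worst $P$ proves the claim. ∎

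*Remark 3.* Assuming only one of monotonicity and submodularity outside $X_d$ does not help. Giving every $S\notin X_d$ the value $2K$ makes these functions monotone on $2^N$. Giving it the value $-2K\cdot3^{|S|}$ makes them submodular on $2^N$. Neither extension reveals anything about $P$.

### C. An Optimal Algorithm for Every Matroid

On general matroids the greedy ratio is $1/2$ however large $d$ is, so a different algorithm is needed. Fix $f\in\mathcal F(d,c)$ and write
$$\ell(S)=(1-c)\sum_{a\in S}f(\{a\}),\qquad h=f-\ell .$$
Then $h$ is monotone submodular on $X_d$, $h(\emptyset)=0$, and $\ell(O_K)\ge(1-c)f(O_K)$. Our algorithms are invariant under scaling, so we assume $f(O_K)=1$. Both $h$ and $\ell$ then take values in $[0,1]$ on $X$.

Small margins are covered by the next lemma. It combines the exchange argument of [11] with a scaled objective as in [20].

**Lemma 3.** *The greedy algorithm applied to $\frac12h+\ell$ returns a basis $G_K$ with $f(G_K)\ge\frac12h(O_K)+\ell(O_K)$.*

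*Proof.* Starting from $B_0=O_K$, the augmentation axiom gives bases $B_i=B_{i-1}-o_i+g_i\supseteq G_i$ with $o_i\in B_{i-1}\setminus G_{i-1}$. The elements $o_i$ enumerate $O_K$, and $o_i$ is a candidate at step $i$. Moreover,
$$h(B_{i-1})-h(B_i)\le h(B_{i-1})-h(B_{i-1}-o_i)\le\rho^h_{o_i}(G_{i-1}).$$
Summing and using the greedy choice gives $\frac12\big(h(O_K)-h(G_K)\big)+\ell(O_K)\le\frac12h(G_K)+\ell(G_K)$. ∎

Let $\sigma=\lceil\sqrt{2K\ln K}\rceil$. Until Theorem 4 we assume $d\ge2\sigma$ and put $b=d-\sigma$. Thus $2\le\sigma\le b\le K-2$. We write $S[p]$ for the random subset that contains each element of $S$ independently with probability $p$, and we define
$$\kappa(m,\mu)=1-\frac12\Big(1+\frac{b^2}{m^2}\Big)e^{(\mu-b)/m}.$$

The algorithm keeps a basis split into a committed part $C$ and a tentative part $S$, with $m=|S|$. It measures progress on $C\cup S[\mu/m]$. The random set $S[\mu/m]$ acts as a buffer of expected size $\mu$. Exchanges fill the buffer, and commitments keep its size below $d$ with high probability.

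*Buffered exchange algorithm.* Start with $C=\emptyset$, any basis $S$, and $\mu=1$. While $m\ge b+2$, choose $s\in S$ uniformly at random and perform one of two steps.

- **Exchange, if $\mu<b$.** Put $p=\mu/(m-1)$. For each $a$ such that $C\cup(S-s)+a$ is a basis, including $a=s$, estimate
$$w_s(a)=\mathbb E\,\rho^h_a\big(C\cup(S-s)[p]\big)$$
by the mean $\hat w_s(a)$ of $\lceil K^3\ln(2n)\rceil$ samples. Replace $s$ by the candidate $a$ maximizing $(1-\kappa(m,\mu+p))\,\hat w_s(a)+\ell(\{a\})$. Increase $\mu$ by $p$.
- **Commit, if $\mu\ge b$.** Move $s$ from $S$ to $C$, and decrease $\mu$ by $1$.

Return $C\cup S$.

Every evaluated set is independent, and the sequence of pairs $(m,\mu)$ is deterministic. We abbreviate $\kappa=\kappa(m,\mu)$, and a superscript $+$ marks a quantity after one step.

**Lemma 4.** *The schedule has the following properties.*

*(a) Always $1\le\mu<b+1\le m$. At the end, $m=b+1$ and $b-1\le\mu<b$.*

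*(b) There are at most $K^2$ exchanges. Their values of $p$ sum to at most $K$ in total, and to at most $2$ for each fixed $m<K$.*

*(c) Always $0\le\kappa\le1$. Initially $\kappa=1-L(d/K)+\mathcal O(\sigma/K)$, and at the end $\kappa=\mathcal O(1/b)$.*

*(d) In an exchange, $\kappa^++(1-\kappa^+)p/m=\kappa+\mathcal O(p/m^2)$.*

*(e) In a commitment, $(1-1/m)\kappa^+=\kappa+\mathcal O(1/m^2)$.*

*Proof.* Each exchange has $1/K\le p<1$, and each commitment leaves $\mu\in[b-1,b)$. This gives (a) and the bound for fixed $m$ in (b). The quantity $|C|+\mu$ is at most $K$, rises by $p$ in an exchange, and is unchanged by a commitment. This gives the rest of (b).

For (c), the bound $\kappa\le1$ is clear, and so is $\kappa\ge0$ when $\mu<b$. When $\mu\ge b$ we have $m\ge b+2$, so
$$\tfrac12(1+b^2/m^2)\le1-2/m+2/m^2\le e^{-1/m},$$
and again $\kappa\ge0$. Initially $1-\kappa=L(b/K)e^{1/K}$, and $|L'|\le1/2$ on $[0,1]$. The final value follows from (a).

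Part (d) follows from $1-\kappa=(1-\kappa^+)e^{-p/m}$.

For (e), put $z=b^2/m^2$. Since $0\le\mu-b<1$, we have $\kappa=(1-z)/2+\mathcal O(1/m)$. A commitment raises $z$ by $2z/m+\mathcal O(1/m^2)$ and lowers the exponent by $1/m+\mathcal O(1/m^2)$. Therefore
$$\kappa^+=\kappa-\frac zm+\frac{1+z}{2m}+\mathcal O(1/m^2)=\Big(1+\frac1m\Big)\kappa+\mathcal O(1/m^2),$$
which gives (e). ∎

The next lemma compares different ways of sampling the buffer. Let $\eta=K^{-4}$.

**Lemma 5.** *Let $|S|=m$ and $\mu\le b+1\le m\le K$. Let $R'\subseteq S$ be a random set whose law is invariant under permutations of $S$. Suppose $|R'|$ has mean $\mu$ and is distributed as a sum of $m$ independent Bernoulli variables. Then $\Pr[|R'|>d]\le\eta$. If $\varphi:2^S\to[0,2]$ is monotone submodular on the sets of size at most $d$, then*
$$\mathbb E\,\varphi(R')\ge\mathbb E\,\varphi(S[\mu/m])-4\eta .$$

*Proof.* Since $d+1-\mu\ge\sigma$, Hoeffding's inequality gives the first claim. It applies to $S[\mu/m]$ as well.

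Let $\varphi_j$ be the average of $\varphi$ over the $j$-element subsets, and let $s_1,\dots,s_m$ be a random ordering of $S$. For $j<\min\{d,m\}$,
$$\varphi_{j+1}-\varphi_j=\mathbb E\,\rho^\varphi_{s_{j+1}}(\{s_1,\dots,s_j\})\ge0 .$$
For $j\ge1$, deleting $s_1$ shows that this is at most $\varphi_j-\varphi_{j-1}$. Hence $\psi(j)=\varphi_{\min\{j,d\}}$ is concave on $\{0,\dots,m\}$, and binomial comparison gives $\mathbb E\psi(|R'|)\ge\mathbb E\psi(|S[\mu/m]|)$. Each side is within $2\eta$ of the corresponding expectation of $\varphi$. ∎

For the analysis only, we set $h=0$ outside $X_d$. We also maintain a set $T\subseteq O_K$, disjoint from $C$, such that $C\cup T$ is a basis. Initially $T=O_K$, and exchanges leave $T$ unchanged.

Before a commitment, apply basis exchange from $C\cup T$ to $C\cup S$ and invert the bijection. This gives a bijection $\tau:S\to T$ that fixes $S\cap T$ and makes $C\cup(T-\tau(s))+s$ a basis for every $s$. When $s$ is committed, we set $T^+=T-\tau(s)$.

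**Definition 5.** Given the current state, let $R=S[\mu/m]$ and define
$$F=\mathbb E\,h(C\cup R),\qquad H=\mathbb E\,h(C\cup T\cup R),$$
$$\Lambda=\ell(C)+\frac\mu m\ell(S)+\Big(1-\frac\mu m\Big)\ell(T),\qquad U=(1-\kappa)F+\kappa H+\Lambda .$$

*Remark 4.* If $J\subseteq S$ and $|J|\le d$, then $C\cup T\cup J\in X_d$. Whenever this union lies in $X_d$, its value under $h$ is at most $h(C\cup T)+h(J)\le2$. So Lemma 5 applies to both $J\mapsto h(C\cup J)$ and $J\mapsto h(C\cup T\cup J)$. Every random buffer below has size at most $d$ except with probability $\eta$. We may therefore use monotonicity and submodularity inside expectations at a cost of $\mathcal O(\eta)$.

We now show that neither step lowers $U$ by much. Expectations in the next two lemmas are conditional on the current state.

**Lemma 6.** *In an exchange, $\mathbb E\,U^+\ge U-\mathcal O(\eta+p/m^2+pK^{-3/2})$.*

*Proof.* Note that $p=\mu^+/m$. Draw $Q=S[p]$ independently of the algorithm's choices, and put $R'=Q-s$. Its law is permutation invariant, and $|R'|\sim\mathrm{Bin}(m-1,p)$ has mean $\mu$. Given $s$ and the chosen element $a$, the new buffer is distributed as $R'$ with $a$ added independently with probability $p$. Lemma 5 and monotonicity give
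$$\mathbb EF^+\ge F+p\,\mathbb E\,w_s(a)-\mathcal O(\eta),\qquad \mathbb EH^+\ge H-\mathcal O(\eta). \tag{5}$$
Since $p(1-1/m)=\mu/m$, we also have
$$\mathbb E\Lambda^+=\Lambda+p\big(\mathbb E\,\ell(\{a\})-\ell(T)/m\big). \tag{6}$$

Basis exchange from $C\cup S$ to $C\cup T$ gives a bijection $\pi:S\to T$ such that $\pi(s)$ is a candidate to replace $s$. The element $\pi(s)$ is uniform on $T$, and the expected largest estimation error is at most $K^{-3/2}$. By the choice of $a$,
$$\mathbb E\big[(1-\kappa^+)w_s(a)+\ell(\{a\})\big]\ge(1-\kappa^+)\,\mathbb E\,w_s(\pi(s))+\frac{\ell(T)}m-2K^{-3/2}. \tag{7}$$

Next,
$$\begin{aligned}m\,\mathbb E\,w_s(\pi(s))&\ge\mathbb E\sum_{o\in T}\rho^h_o(C\cup Q)\\&\ge\mathbb E\,h(C\cup T\cup Q)-\mathbb E\,h(C\cup Q)-\mathcal O(\eta)\\&\ge H-F-1/m-\mathcal O(\eta).\end{aligned} \tag{8}$$
The first line is diminishing returns on $X_1\subseteq X_d$, and the second is Lemma 1(a). For the third, obtain $R$ from $Q$ by keeping each element with probability $1-1/m$. Monotonicity then gives $\mathbb E\,h(C\cup T\cup Q)\ge H-\mathcal O(\eta)$. Lemma 1(b) and $h(C\cup Q)\le1$ give $F\ge\mathbb E\,h(C\cup Q)-1/m$.

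Combining (5)–(8),
$$\mathbb EU^+\ge F+\Big(\kappa^++(1-\kappa^+)\frac pm\Big)(H-F)+\Lambda-\mathcal O\big(\eta+p/m^2+pK^{-3/2}\big).$$
Since $|H-F|\le2$, Lemma 4(d) completes the proof. ∎

**Lemma 7.** *In a commitment, $\mathbb E\,U^+\ge U-\mathcal O(\eta+1/(mb))$.*

*Proof.* The elements $s$ and $\tau(s)$ are uniform on $S$ and $T$. Therefore
$$\mathbb E\Lambda^+=\ell(C)+\frac{\ell(S)}m+\frac{\mu-1}{m}\ell(S)+\frac{m-\mu}{m}\ell(T)=\Lambda .$$

Draw $Q=S[(\mu-1)/(m-1)]$ independently of $s$, and put $R'=Q+s$. Its law is permutation invariant, and $|R'|\sim1+\mathrm{Bin}\big(m-1,\frac{\mu-1}{m-1}\big)$ has mean $\mu$. Given $s$, the set $R'-s$ is distributed as the new buffer. Hence, by Lemma 5,
$$\mathbb EF^+=\mathbb E\,h(C\cup R')\ge F-\mathcal O(\eta).$$
Writing $o=\tau(s)$, we also have
$$\begin{aligned}\mathbb EH^+&=\mathbb E\,h\big(C\cup(T-o)\cup R'\big)\\&\ge\mathbb E\,h(C\cup T\cup R')-\mathbb E\,\rho^h_o\big(C\cup Q\cup(T-o)\big)-\mathcal O(\eta)\\&\ge H-\frac1m\,\mathbb E\big[h(C\cup T\cup Q)-h(C\cup Q)\big]-\mathcal O(\eta).\end{aligned}$$
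The second line uses $Q\subseteq R'$. The third uses Lemma 5 and the lower bound in Lemma 1(a), which applies because $o$ is uniform on $T$ and independent of $Q$.

The set $Q$ can be obtained from $R$ by keeping each element with probability $\frac{(\mu-1)m}{\mu(m-1)}$, which lies in $[1-1/b,1]$. Monotonicity gives $\mathbb E\,h(C\cup T\cup Q)\le H+\mathcal O(\eta)$, and Lemma 1(b) gives $\mathbb E\,h(C\cup Q)\ge F-1/b$. Consequently,
$$\mathbb EU^+\ge F+\Big(1-\frac1m\Big)\kappa^+(H-F)+\Lambda-\mathcal O\big(\eta+1/(mb)\big).$$
Since $m>b$, Lemma 4(e) completes the proof. ∎

We can now match Theorem 3 on every matroid.

**Theorem 4.** *There is a randomized polynomial-time algorithm that, for every matroid of rank $K$ and every $f\in\mathcal F(d,c)$, returns a basis $B$ with*
$$\mathbb E f(B)\ge\Big(1-c\,L(d/K)-\mathcal O\big(\sqrt{(\ln K)/K}\big)\Big)f(O_K).$$
*It makes $\mathcal O(nK^5\ln n)$ evaluations, all on independent sets.*

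*Proof.* Put $\varepsilon_K=\sqrt{(\ln K)/K}$ and $L=L(d/K)$. It suffices to prove
$$\mathbb Ef(B)\ge(1-L)h(O_K)+\ell(O_K)-\mathcal O(\varepsilon_K), \tag{9}$$
because $(1-L)h(O_K)+\ell(O_K)=1-L\,h(O_K)$ and $h(O_K)\le c$.

(a) Suppose $d<2\sigma$. Then $1-L\le\frac12+\sigma/K$, so Lemma 3 gives (9).

(b) Suppose $d\ge2\sigma$, and run the buffered exchange algorithm. Initially $F\ge0$, $H\ge h(O_K)-\mathcal O(\eta)$ and $\Lambda\ge\ell(O_K)-1/K$. By Lemma 4(c),
$$U_{\rm start}\ge(1-L)h(O_K)+\ell(O_K)-\mathcal O(\varepsilon_K).$$
At the end, $F\le h(B)$, $\kappa=\mathcal O(1/b)$ and $1-\mu/m\le2/(b+1)$. Hence
$$U_{\rm end}\le f(B)+\mathcal O(1/b).$$
By Lemma 4(b), the errors in Lemmas 6 and 7 sum to
$$\mathcal O\Big(K^2\eta+\frac1K+\sum_{m>b}\frac1{m^2}+K^{-1/2}+\frac{\ln K}{b}\Big)=\mathcal O(\varepsilon_K),$$
since $b\ge\sigma$. This proves (9). The number of evaluations also follows from Lemma 4(b). ∎

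*Remark 5.* For fixed $\varepsilon>0$, the ranks at which the error exceeds $\varepsilon$ are bounded and can be handled by enumeration. Thus $1-cL(d/K)-\varepsilon$ is attainable in polynomial time for all $K$. By Theorem 3 and Remark 2, $1-cL(d/K)+\varepsilon$ is not attainable with polynomially many evaluations as $K\to\infty$.

*Remark 6.* The parameters need not be known. Run the algorithm for every $d\in\{0,\dots,K\}$ and $c\in\{0,1/K,\dots,1\}$, and keep the best basis. Only values on $X$ are used. So the guarantee holds simultaneously for every pair $(d,c)$ such that the restriction of $f$ to $X$ has *some* extension in $\mathcal F(d,c)$.

This also refines the guarantee in Theorem 1. Let $f$ be monotone submodular on $2^N$ with total curvature $c$, and let $c_d\le c$ be its curvature on $X_d$. Up to the error term, we obtain the ratio
$$\max_{0\le d\le K}\big(1-c_d\,L(d/K)\big)\ \ge\ 1-c_K/e\ \ge\ 1-c/e .$$

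## V. Application

In the coverage model used in [1], a sensor at site $s$ detects an event at $x$ with probability $p(x,s)$, independently of the other sensors. For event weights $\omega(x)\ge0$, the coverage of a placement $S$ is
$$W(S)=\sum_x\omega(x)\Big(1-\prod_{s\in S}\big(1-p(x,s)\big)\Big).$$
Suppose the sensors share a channel, so that each active pair incurs an interference cost $\nu_{ss'}\ge0$. The objective becomes
$$f(S)=W(S)-\sum_{\{s,s'\}\subseteq S}\nu_{ss'} .$$
It has diminishing returns everywhere, but it can decrease once many sensors are active.

The benchmark $1-e^{-1}$ can fail in this model even when $f$ is monotone within the horizon. Take sensors with disjoint footprints of unit value. Let $\nu_{ss'}=0$ inside a set $P$ of $K$ sites, and $\nu_{ss'}=1/(K-1)$ for all other pairs. Then $f$ is the function $f_{P,0}$ with $d=0$, on which a greedy solution has ratio $1/2$.

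For a positive guarantee, let $c_0$ be the total curvature of $W$, and suppose $\nu_{ss'}\le\frac\theta K\min\{W(\{s\}),W(\{s'\})\}$. For $a\notin A$ with $A+a\in X_d$, and $\delta=d/K$,
$$\rho_a(A)\ge\big(1-c_0-\theta(1+\delta)\big)f(\{a\}).$$
Hence $f\in\mathcal F(d,c)$ with $c=c_0+\theta(1+\delta)$, provided $c\le1$.

For $K=10$ sensors, as in [1], Theorem 2 gives the following greedy guarantees. A margin of five sensors is the least that restores $1-e^{-1}\approx0.632$.

| $d$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 9 |
|---|---|---|---|---|---|---|---|---|
| $\gamma(10,d)$ | 0.500 | 0.550 | 0.586 | 0.611 | 0.628 | 0.639 | 0.646 | 0.651 |

Under a general matroid constraint, such as regional quotas, Theorem 4 applies. For $c_0=0.6$ and $\theta=0.25$, monotonicity is guaranteed up to $\delta=0.6$. The limiting bounds as $K\to\infty$ are as follows.

| $\delta$ | 0 | 0.2 | 0.4 | 0.6 |
|---|---|---|---|---|
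| $c$ | 0.85 | 0.90 | 0.95 | 1.00 |
| $1-cL(\delta)$ | 0.575 | 0.617 | 0.631 | 0.627 |

An intermediate margin gives the best bound whenever $c_0,\theta>0$ and $c_0+\theta<1$. Indeed, the logarithmic derivative of the loss $cL(\delta)$ is
$$\frac{\theta}{c_0+\theta(1+\delta)}-\frac{(1-\delta)^2}{1+\delta^2},$$
which is negative at $\delta=0$ and positive at $\delta=1$. So the new range improves on both endpoint bounds, even when both apply.

## VI. Conclusions and Future Work

We determined how performance guarantees depend on the number of steps beyond the horizon for which the objective stays monotone submodular. The greedy ratio on uniform matroids is exactly $\gamma(K,d)$. The optimal ratio over all matroids is asymptotically $1-\frac c2(1+\delta^2)e^{-\delta}$, and it is attained without evaluating any infeasible set.

It remains open whether $\gamma(K,d)$ is attainable on every matroid without an error term, and whether Theorem 4 can be derandomized. Our lower bound concerns one pair $(d,c)$ at a time, so the optimal ratio for a whole curvature profile $(c_d)_{d\le K}$ is also open.
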